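# Duality states in families of linear semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear semi-infinite program with continuous coefficients on a compact index set, together with its Haar dual, is in one of six duality states. Goberna and Todorov proved that three of these states can be removed from any single problem by an arbitrarily small perturbation. We determine when they can be removed from all members of a family of problems at once. Under uniform perturbations, the inconsistency of both problems persists in some one-parameter families. The other two states and the finite duality gaps are absent from a generic family over any compact parameter set. For index sets without isolated points we also characterize the closures of these four classes. For $C^r$ data and perturbations, $r\ge2$, on a compact manifold with corners, we find the exact number of parameters needed for each class to persist. For example, a finite duality gap in $n\ge 2$ variables with index set $[0,1]$ needs $\max\{4,2+\lceil n/2\rceil\}$ parameters.

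**Keywords** linear semi-infinite programming · duality gap · stability · generic families

## 1 Introduction

Let $n\ge2$, let $T$ be an infinite compact Hausdorff space, and let $\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$ carry the uniform norm. Each triple $\pi=(a,b,c)\in\Pi$ defines a continuous linear semi-infinite programming (LSIP) problem and its Haar dual,

$$
\begin{aligned}
P:\ &\text{Min } c'x &&\text{s.t. } a(t)'x\ge b(t),\ t\in T,\\
D:\ &\text{Max } \sum_{t\in T}\lambda_tb(t) &&\text{s.t. } \sum_{t\in T}\lambda_ta(t)=c,\ \lambda\in\mathbb R^{(T)}_+ .
\end{aligned}
$$

Here $\mathbb R_+^{(T)}$ consists of the non-negative functions with finite support. The optimal values satisfy $v^D\le v^P$. Each problem is inconsistent (IC), bounded (B) or unbounded (UB), which leaves the six *duality states* $\Pi_1,\dots,\Pi_6$ of Diagram 1. Classifications of this kind go back to [3].

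| $D\backslash P$ | IC | B | UB |
|---|---|---|---|
| IC | $\Pi_4$ | $\Pi_5$ | $\Pi_2$ |
| B | $\Pi_6$ | $\Pi_1$ | |
| UB | $\Pi_3$ | | |

Diagram 1

Let $\Gamma:=\{\pi\in\Pi_1\mid v^D<v^P\}$ be the class of finite duality gaps. The classes $\Pi_5$, $\Pi_6$ and $\Gamma$ do not occur in ordinary linear programming (LP).

The main theorem of Goberna and Todorov [8, Theorem 2] characterizes the interiors of $\Pi_1$, $\Pi_2$ and $\Pi_3$. It also shows that the union of these interiors is dense in $\Pi$ and that $\Pi_4$, $\Pi_5$ and $\Pi_6$ have no interior points. Since $\Gamma$ does not meet $\operatorname{int}\Pi_1$, it has none either. The characterizations are exact, and our purpose is to strengthen the assertion that the four remaining classes are small.

A set with empty interior may be unavoidable once the data depend on parameters, as they do in parametric optimization and path following. A *family* is a continuous mapping $f:S\to\Pi$, where $S$ is a compact Hausdorff space, and families carry the uniform topology. We say that $X\subset\Pi$ *persists in $k$-parameter families* if, for $S=[-1,1]^k$, the set of families meeting $X$ has non-empty interior. The least such $k$ is the *threshold* of $X$. For $C^r$ data we use the same definition with the $C^r$ topology.

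In these terms, [8] shows that the four thresholds for continuous data are at least 1. We compute them exactly. We do the same for $C^r$ data, $2\le r\le\infty$, on any compact manifold with corners. Diagram 2 shows the continuous case and two smooth cases.

| Data | $\Pi_4$ | $\Pi_5$ | $\Pi_6$ | $\Gamma$ |
|---|---|---|---|---|
| continuous, any $T$ | 1 | $\infty$ | $\infty$ | $\infty$ |
| $C^r$, $T=[0,1]$ | 1 | 3 | 3 | $\max\{4,2+\lceil n/2\rceil\}$ |
| $C^r$, $T$ an $m$-manifold without boundary | 1 | $3+\min_{j\ge1}\lvert n-j(m+1)\rvert$ | 3 | $3+\max\{m,\lceil \frac{mn}{m+1}\rceil\}$ |

Diagram 2

Thus a single small continuous perturbation of a family makes all its members obey the LP duality theorem for optimal values. If $T$ has no isolated points, we also characterize the closures of $\Pi_5$, $\Pi_6$ and $\Gamma$, and show that an open and dense set of families avoids them. In the language of infinite-dimensional topology, these closures are $Z$-sets [1]. We do not treat $C^1$ data.

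The partition of [8] has been refined according to solvability in [7] and [2], and studied without continuity assumptions in [16]. The distance to ill-posedness for consistency is computed in [5]. These works perturb one problem at a time. In finite-dimensional conic optimization, the failure of duality is tied to non-closed linear images of cones [17]. Such images are non-generic [4], and for the semidefinite cone they have been described by means of hypersurfaces in a Grassmannian [11].

Generic smooth one-parameter families were classified in [12] for finite programs and in [14] for semi-infinite ones. Families of feasible sets and of constraint mappings are studied in [13] and [9]. Our lower bounds for smooth data use the transversality method of that literature. As far as we know, it has not previously been used to find the thresholds of the duality states.

Section 2 contains an approximation lemma for families and a necessary condition for the failure of LP duality. Section 3 deals with continuous data and Section 4 with smooth data.

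## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the canonical basis vectors, and conv, cone and span for the convex, convex conical and linear hulls. Interior, closure and boundary are denoted by int, cl and bd. A property is *generic* if it holds outside a meager set.

Let $T'$ be the set of non-isolated points of $T$, and let $T'':=T'\cap\operatorname{cl}(T\setminus T')$. Both sets are compact. A *bump* is a continuous function $T\to[0,1]$ with maximum 1. An infinite open subset of $T$ contains infinitely many disjoint non-empty open sets. By Urysohn's lemma, it therefore carries infinitely many bumps with disjoint supports.

A *circuit* of $g\in\mathcal C(T)^{n+1}$ is a finite set $I\subset T$ that is minimal with the property $0\in\operatorname{conv}g(I)$. The vectors $g(t)$, $t\in I$, then satisfy only one linear relation up to a factor, and its coefficients are positive. Hence these vectors are distinct, any $|I|-1$ of them are linearly independent, and $\operatorname{cone}g(I)=\operatorname{span}g(I)$. Every non-negative linear relation among values of $g$ is a sum of non-negative relations supported on circuits.

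The first lemma uses Urysohn functions to place values of $g$, as [8, Lemma 1] does for a single problem.

**Lemma 1** *Let $S$ be a compact Hausdorff space. A generic $g\in\mathcal C(S\times T)^{n+1}$ has the following properties for every $s\in S$, where $Q(s):=\operatorname{conv}g(s,T)$:*

*(i) $g(s,T'')\subset\operatorname{int}Q(s)$.*

*(ii) If $I$ is a circuit of $g(s,\cdot)$ with $|I|\le n$ and $g(s,I)\cap\operatorname{int}Q(s)=\emptyset$, then $I\cap T'=\emptyset$.*

*Proof* Let $\mathcal E_0$ be the set of those $g$ violating (i) for some $s$. For $q\in\mathbb Q^{n+1}$ and rational $\delta>0$, let $\mathcal E(q,\delta)$ be the set of those $g$ for which there are $s\in S$, $j\le n$, $t_1\in T'$, $t_2,\dots,t_j\in T$ and $\lambda_2,\dots,\lambda_j\in[0,1/\delta]$ such that no $g(s,t_i)$ lies in $\operatorname{int}Q(s)$ and

$$
g(s,t_1)+\sum_{i=2}^j\lambda_ig(s,t_i)=0,\qquad \|g(s,t_1)-q\|\le\delta,\qquad \|g(s,t_i)-q\|\ge4\delta\ \ (i\ge2). \tag{1}
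$$

The values on a circuit are distinct, so every $g$ violating (ii) belongs to some $\mathcal E(q,\delta)$. A value $g(s,t)$ is not interior to $Q(s)$ exactly when $t$ minimizes $u'g(s,\cdot)$ for some unit vector $u$. By compactness, $\mathcal E_0$ and $\mathcal E(q,\delta)$ are therefore closed. Given $g$ and $0<\varepsilon<\delta$, it suffices to find $\tilde g\notin\mathcal E_0\cup\mathcal E(q,\delta)$ within distance $2\varepsilon$ of $g$.

*Reduction to finitely many points.* Since $S$ is compact, $T'$ has a finite cover by open sets $U_1,\dots,U_p\subset T$ on which every $g(s,\cdot)$ oscillates by less than $\varepsilon$. Taking the cover minimal, we can pick $t^i\in T'\cap U_i$ outside the other sets. Put $v_i(s):=g(s,t^i)$ and $U:=\bigcup_iU_i$.

The compact set $T\setminus U$ consists of isolated points, so it is finite and $U$ is compact. Let $\{\varphi_i\}$ be a partition of unity on $U$ with $\operatorname{supp}\varphi_i\subset U_i$. Then $\varphi_i=1$ on an open neighborhood $W_i$ of $t^i$. The open set $W_i\setminus T''$ is infinite, because $W_i$ is infinite and contains infinitely many isolated points if it meets $T''$.

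*Choice of directions.* Let $A(s)$ be the finite list formed by the vectors $v_i(s)$, the vectors $v_i(s)\pm\varepsilon e_\nu$ and the vectors $g(s,t)$ with $t\notin U$. Its entries are continuous in $s$.

Given $s_0\in S$, choose an orthonormal basis of $\mathbb R^{n+1}$ none of whose vectors lies in the span of $n$ entries of $A(s_0)$. This only requires avoiding finitely many proper subspaces. Let $R$ consist of the basis vectors and their opposites. By compactness, for all $s$ near $s_0$ we have

$$
v^1+\tau u+\sum_{i=2}^n\lambda_iv^i\ne0\quad\text{for all } v^i\in A(s),\ u\in R,\ \tau\in\Big[\tfrac{\varepsilon}{\sqrt{n+1}},\varepsilon\Big],\ \lambda_i\in[0,1/\delta]. \tag{2}
$$

Hence there are finitely many such sets $R_1,\dots,R_L$ and continuous functions $\rho_l:S\to[0,1]$ such that $\max_l\rho_l\equiv1$ and (2) holds for $R_l$ wherever $\rho_l(s)>0$. Put $R_0:=\{\pm e_1,\dots,\pm e_{n+1}\}$.

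*The perturbation.* Take a continuous $\chi:\mathbb R^{n+1}\to[0,1]$ with $\chi(v)=1$ for $\|v-q\|\le2\delta$ and $\chi(v)=0$ for $\|v-q\|\ge3\delta$. Set

$$\theta_{i0}(s):=1-\chi(v_i(s)),\qquad \theta_{il}(s):=\chi(v_i(s))\rho_l(s)\quad(l\ge1).$$

Choose bumps $\psi_{ilu}$, for $0\le l\le L$ and $u\in R_l$, with disjoint supports in $W_i\setminus T''$. Define $\tilde g:=g$ for $t\notin U$, and

$$
\tilde g(s,t):=\sum_i\varphi_i(t)v_i(s)+\varepsilon\sum_{i,l,u}\theta_{il}(s)\psi_{ilu}(t)\,u\qquad(t\in U).
$$

This function is continuous and within $2\varepsilon$ of $g$.

The set $\tilde Q(s):=\operatorname{conv}\tilde g(s,T)$ contains all the cross-polytopes $v_i(s)+\varepsilon\theta_{il}(s)\operatorname{conv}R_l$. For each $i$, some $\theta_{il}(s)$ is positive. So the points $v_i(s)$ and their convex combinations are interior to $\tilde Q(s)$. As the bumps vanish on $T''$, we get $\tilde g\notin\mathcal E_0$.

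It also follows that, if $t\in U$ and $\tilde g(s,t)\notin\operatorname{int}\tilde Q(s)$, then $\tilde g(s,t)=v_i(s)+\tau u$ with $u\in R_l$ and $0<\tau\le\varepsilon\theta_{il}(s)$. Two cases matter.

- If $\|\tilde g(s,t)-q\|\ge4\delta$, then $\chi(v_i(s))=0$, so $l=0$. Moreover $\tau=\varepsilon$, since otherwise the point is interior to a cross-polytope. Thus $\tilde g(s,t)\in A(s)$.
- If $\|\tilde g(s,t)-q\|\le\delta$, then $\chi(v_i(s))=1$, so $l\ge1$ and $\rho_l(s)>0$. Some $\theta_{il'}(s)$ equals 1, so $\tilde Q(s)$ contains the ball of radius $\varepsilon/\sqrt{n+1}$ about $v_i(s)$. Thus $\tau\ge\varepsilon/\sqrt{n+1}$.

Consequently, a relation (1) among non-interior values of $\tilde g$, with $t_1\in T'$, would contradict (2). So $\tilde g\notin\mathcal E(q,\delta)$. ∎

For $\pi=(a,b,c)$ we write

$$g:=(a,b),\quad Q:=\operatorname{conv}g(T),\quad M:=\operatorname{cone}a(T),\quad N:=\operatorname{cone}g(T),\quad K:=N+\mathbb R_+(0_n,-1).$$

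By definition, $v^D=\sup\{\beta\mid(c,\beta)\in N\}$. We use three facts from [6], also recalled in [8, Section 2]:

- $P$ is consistent if and only if $(0_n,1)\notin\operatorname{cl}N$.
- If $P$ is consistent, then $v^P\ge\beta$ if and only if $(c,\beta)\in\operatorname{cl}K$ (the Farkas lemma).
- If $P$ is consistent and $N$ is closed, then $K$ is closed.

We call $\pi$ *irregular* if $N$ is not closed, $(0_n,1)\notin N$ and $M\ne\mathbb R^n$. This property does not involve $c$. The union of all circuits of $g$ is denoted by $T_0$.

**Lemma 2** *(i) If $\pi\in\Pi_5\cup\Pi_6\cup\Gamma$, then $c\in\operatorname{bd}M$ and $\pi$ is irregular. If $(0_n,1)\in(\operatorname{cl}N)\setminus N$, then $\pi$ is also irregular.*

*(ii) If $\pi$ is irregular, every circuit $I$ has $|I|\le n$, and any $|I|-1$ of the vectors $a(t)$, $t\in I$, are linearly independent. Moreover, $\operatorname{cl}T_0$ meets $T'$, and $g(\operatorname{cl}T_0)\cap\operatorname{int}Q=\emptyset$.*

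*(iii) If $\pi\in\Pi_5\cup\Gamma$, every circuit has at most $n-1$ elements.*

*Proof* (i) We have $c\in\operatorname{cl}M$, by the Farkas lemma in state 5 and trivially otherwise. Suppose $c\in\operatorname{int}M$, so that $\pi\in\Pi_6\cup\Gamma$. As a function of the cost vector, the dual value is concave, positively homogeneous and finite at the interior point $c$ of its domain. It has a supergradient $x$ there. By homogeneity, $c'x=v^D$, and $z'x$ majorizes the dual value for every cost vector $z$. Taking $z=a(t)$ shows that $x$ is feasible, so $v^P=v^D$, a contradiction. Hence $c\in\operatorname{bd}M$ and $M\neq\mathbb R^n$.

Next, $(0_n,1)\notin N$, because $P$ is consistent or $D$ is bounded. If $N$ were closed, then $P$ would be consistent, hence bounded, and $(c,v^P)\in K$. This would again give $v^P=v^D$.

Finally, if $(0_n,1)\in(\operatorname{cl}N)\setminus N$, a hyperplane supporting $\operatorname{cl}N$ at this point has a normal $(y,0)$ with $y\ne0$. So $M\ne\mathbb R^n$.

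(ii) Take $y\ne0$ with $y'a\ge0$ on $T$. The function $y'a$ vanishes on every circuit, hence on $\operatorname{cl}T_0$. This proves the last assertion.

For a circuit $I$, the subspace $\operatorname{span}g(I)\subset N$ does not contain $(0_n,1)$. Deleting the last coordinate therefore maps it injectively into $y^\perp$, which gives both assertions on $I$.

Suppose that $\operatorname{cl}T_0$ misses $T'$. Then $T_0$ is finite and open, and $L:=\operatorname{cone}g(T_0)$ is a subspace. The compact set $\operatorname{conv}g(T\setminus T_0)$ misses $L$, since every non-negative relation is supported in $T_0$. So $N/L$ is generated by a compact convex set not containing the origin, and is closed. Then $N$ is closed, a contradiction.

(iii) By (i), the vector $y$ can be chosen with $c'y=0$. If $|I|=n$, then $c\in y^\perp=\operatorname{cone}a(I)$, so some dual feasible solution is supported in $I$. The constraints indexed by $I$ are active at every primal feasible point. Thus $v^P=v^D$, a contradiction. ∎

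## 3 Duality states in families of continuous LSIP problems

We first determine which triples can be perturbed into each of the four classes. For $j\in\{n-1,n\}$, let $Z_j$ be the set of those $\pi$ for which $0_{n+1}$ is a convex combination of at most $j$ values of $g$, and there is a unit vector $y$ with $c'y=0$ and $y'a\ge0$ on $T$.

**Theorem 1** *(i) $\pi\in\operatorname{cl}\Pi_4$ if and only if $(0_n,\beta)\in Q$ for some $\beta\ge0$ and there is a unit vector $y$ with $c'y\le0$ and $y'a\ge0$ on $T$.*

*(ii) If $T$ has no isolated points, then $\operatorname{cl}\Pi_6=Z_n$ and $\operatorname{cl}\Pi_5=\operatorname{cl}\Gamma=Z_{n-1}$.*

*Proof* By compactness, all the stated conditions define closed sets.

(i) Let $\pi\in\Pi_4$. Separating $c$ from $M$ gives $y$. If $Q$ missed the ray $\{0_n\}\times\mathbb R_+$, strict separation would give $x$ and $\tau\ge0$ with $a'x-\tau b>0$ on $T$. After a slight increase of $\tau$, the point $x/\tau$ would be feasible. Conversely, the stated conditions imply $(a,b+\varepsilon,c-\varepsilon y)\in\Pi_4$ for all $\varepsilon>0$.

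(ii) Lemma 2 gives $\Pi_6\subset Z_n$ and $\Pi_5\cup\Gamma\subset Z_{n-1}$. For the reverse inclusions we insert local versions of the standard examples (compare [8, Example 2]).

Let $\pi\in Z_j$, with associated vector $y$, and let $\varepsilon>0$. Allowing repeated indices, write $\sum_{i=1}^j\lambda_ig(t_i)=0$ with all $\lambda_i>0$. The vectors $g(t_i)$ lie in $y^\perp\times\mathbb R$. Choose $v_i=(\alpha_i,\beta_i)$ in this subspace such that $\|v_i-g(t_i)\|<\varepsilon$, $\sum_i\lambda_iv_i=0$ and $\alpha_2,\dots,\alpha_j$ are linearly independent. Then $L:=\operatorname{cone}\{v_i\}$ is a subspace that projects injectively onto $\operatorname{span}\{\alpha_i\}$.

As $T$ has no isolated points, there are disjoint non-empty open sets $U_i$ on which $\|g-v_i\|<\varepsilon$. Take bumps $\varphi_i$ supported in $U_i$ and equal to 1 on non-empty open sets $W_i$. Put $\varphi_0:=1-\sum_{i\ge1}\varphi_i$ and

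$$g^1=(a^1,b^1):=\sum_{i=1}^j\varphi_iv_i+\varphi_0\,\big(g+\varepsilon(y,0)\big).$$

This function is within $\varepsilon$ of $g$. Moreover $y'a^1\ge0$, with equality only where $g^1$ is one of the $v_i$.

Take bumps $\psi_0,\psi_1,\dots$ with disjoint supports in $W_1$, and let $\xi:=\sum_{\nu\ge2}2^{-\nu}\psi_\nu$. This continuous function takes arbitrarily small positive values. We now modify $g^1$ in three ways, using an arbitrarily small $\eta>0$. The modifications share two features:

- Every $v_i$ remains a value (for $v_1$, on the support of $\psi_0$). So every feasible $x$ satisfies $\alpha_i'x=\beta_i$ for all $i$.
- The relations $y'a\ge0$ and $c'y=0$ remain valid. So $v^D=\sup\{\beta\mid(c,\beta)\in N_0\}$, where $N_0$ is the cone generated by the values at which $y'a=0$.

*State 6.* Let $j=n$ and take $g^1+\eta(\xi^2y,\xi)$. A feasible $x$ would satisfy $\xi^2y'x\ge\xi$ on $W_1$, which is impossible. On the other hand, $N_0=L$ has exactly one point above $c\in y^\perp$. The triple belongs to $\Pi_6$.

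*State 5.* Let $j=n-1$. Move $c$ slightly within $y^\perp$ so that $c\notin\operatorname{span}\{\alpha_i\}$. Choose $x^0$ with $\alpha_i'x^0=\beta_i$ for all $i$, and take

$$g^2:=g^1+\eta(\xi^2y+\xi c,\ \xi\,c'x^0).$$

The point $x^0+\tau y$ is feasible for large $\tau$. Every feasible $x$ satisfies $\xi\,y'x+c'(x-x^0)\ge0$ wherever $\xi>0$. Hence $v^P=c'x^0$. Since $N_0=L$ has no point above $c$, the triple belongs to $\Pi_5$.

*Finite gap.* With the same choices, take $g^2+\eta\psi_1(c,\,c'x^0-1)$. The same argument gives $v^P=c'x^0$. Now $N_0=L+\mathbb R_+(c,\,c'x^0-1)$, so $v^D=c'x^0-1$. The triple belongs to $\Gamma$. ∎

We turn to families.

**Theorem 2** *Let $S$ be any compact Hausdorff space.*

*(i) A generic family $f\in\mathcal C(S,\Pi)$ has no irregular member. Consequently, no member belongs to $\Pi_5\cup\Pi_6\cup\Gamma$, even if its cost vector is replaced by an arbitrary one, and every member with inconsistent primal problem satisfies $(0_n,1)\in N$.*

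*(ii) If $T$ has no isolated points, or if its isolated points are dense, the families that miss $\operatorname{cl}(\Pi_5\cup\Pi_6\cup\Gamma)$ form an open and dense subset of $\mathcal C(S,\Pi)$.*

*(iii) $\Pi_4$ persists in $k$-parameter families for every $k\ge1$.*

*Proof* We identify $\mathcal C(S,\Pi)$ with $\mathcal C(S\times T)^{n+1}\times\mathcal C(S)^n$. Let $\mathcal G$ be the set of families whose first component has the properties in Lemma 1. Its complement is meager, so $\mathcal G$ is dense.

(i) Suppose that a member of $f\in\mathcal G$ is irregular. By Lemma 2(ii) and Lemma 1(ii), its set $T_0$ consists of isolated points. By Lemma 2(ii) again, there is $t\in T'\cap\operatorname{cl}T_0\subset T''$ with $g(t)\notin\operatorname{int}Q$. This contradicts Lemma 1(i). The consequences follow from Lemma 2(i).

(ii) Since $S$ is compact, the families missing a closed set form an open set. It suffices to find a closed set containing $\Pi_5\cup\Pi_6\cup\Gamma$ and missed by every $f\in\mathcal G$.

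If $T'=T$, take $Z_n$. Each of its elements has a circuit of at most $n$ indices whose values lie in a hyperplane supporting $Q$, and Lemma 1(ii) excludes this.

If the isolated points are dense, then $T''=T'$. Take $\{\pi\mid g(T')\not\subset\operatorname{int}Q\}$. This closed set contains all irregular triples by Lemma 2(ii), and Lemma 1(i) excludes it.

(iii) Choose $u\in\mathcal C(T)^{n-1}$ such that $\operatorname{conv}u(T)$ contains the unit ball. Define $f^0$ by

$$a(s,t):=(u(t),s_1),\qquad b:=1,\qquad c:=-e_n .$$

Let $Y:=\{(\bar y,1)\mid\|\bar y\|\le1\}\subset\mathbb R^n$. For $y\in Y$ we have $\min_ta(s,t)'y\le s_1-\|\bar y\|$, with equality at $\bar y=0$.

Now let $f$ be close to $f^0$. The continuous function $s\mapsto\max_{y\in Y}\min_ta(s,t)'y$ changes sign, so it vanishes at some $s$. At that $s$ we have $b>0$, and a maximizer $y$ satisfies $\|\bar y\|<1$, $y'a\ge0$ and $c'y<0$. Thus $D$ is inconsistent.

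A primal feasible $x$ would satisfy $a'x>0$ on $T$. For small $\tau>0$, the point $(y+\tau x)/(1+\tau x_n)\in Y$ would then give a positive minimum, a contradiction. Hence $f(s)\in\Pi_4$. ∎

Together with $\operatorname{int}\Pi_4=\emptyset$ [8, Theorem 2(iv)], this proves the first row of Diagram 2.

## 4 Duality states in families of smooth LSIP problems

In this section $T$ is a compact $C^\infty$ manifold with corners, embedded in a Euclidean space. Its components may have different dimensions, at least one of them positive. In particular, finitely many isolated indices, that is, ordinary constraints, are allowed.

Each $t\in T$ is the origin of a chart with values in $\mathbb R^{m(t)}\times\mathbb R_+^{m'}$ for some $m'\ge0$. The indices with a given value of $m(t)$ form a manifold without boundary, called a *stratum*. For a function $u$ on $T$, we denote by $\partial u(t)$ its $m(t)$ partial derivatives along the stratum, in a given chart. For finite $I\subset T$, put

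$$w(I):=\sum_{t\in I}(m(t)+1).$$

Let $\mathcal I$ be the non-empty collection of those $I$ with $|I|\le n-1$ and $w(I)>|I|$. Define $\kappa(\Pi_4):=1$, $\kappa(\Pi_6):=3$ and

$$
\kappa(\Pi_5):=3+\min_{I\in\mathcal I}|w(I)-n|,\qquad
\kappa(\Gamma):=3+\min_{I\in\mathcal I}\big(\max\{n,w(I)\}-|I|\big). \tag{3}
$$

Fix $2\le r\le\infty$ and $S=[-1,1]^k$, $k\ge0$. Let $\mathcal F^r_k$ be the separable Fréchet space of families whose coefficients are of class $C^r$ in $(s,t)$.

Let $V$ be the finite-dimensional space of triples in which $a$ and $b$ are polynomials of degree at most $2n-1$. We regard its elements as constant families. Such polynomials can take prescribed values and first derivatives at up to $n$ distinct indices: use sums of terms $\ell_i(t)\prod_{i'\ne i}\|t-t_{i'}\|^2$ with $\ell_i$ affine.

We shall detect the duality states through systems of equations. Let $I=\{t_1,\dots,t_j\}$ and $J=\{t_{j+1},\dots,t_{j+l}\}$ consist of $j+l\le n$ distinct indices, each moving in a chart of its stratum. Write $w:=w(I)$ and $\sigma_x:=a'x-b$. Consider the equations

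$$
\begin{aligned}
&\text{(E1)} && g(t_1)+\textstyle\sum_{i=2}^j\lambda_ig(t_i)=0;\\
&\text{(E2)} && y'a(t_i)=0\ \ (2\le i\le j+l),\qquad y'\partial a(t_i)=0\ \ (1\le i\le j+l);\\
&\text{(E3)} && \sigma_x(t_i)=0\ \ (2\le i\le j),\qquad \partial\sigma_x(t_i)=0\ \ (1\le i\le j);\\
&\text{(E4)} && c'y=0;\\
&\text{(E5)} && c-\textstyle\sum_{i=2}^{j+l}\mu_ia(t_i)=0 .
\end{aligned}
$$

One coordinate of $y$ is fixed at 1, and $x$ ranges over a coordinate subspace of dimension $d-1$, where $d\le n$. Given (E1), the omitted equations $y'a(t_1)=0$ and $\sigma_x(t_1)=0$ follow from (E2) and (E3), respectively.

A *system* is either (E1) alone, with $l=0$, or consists of (E1), (E2), possibly (E3), and at most one of (E4) and (E5). Using countable atlases, we have countably many systems. We write a system as $\Psi(\pi,z)=0$, where $z$ collects the unknowns among $t_i,\lambda_i,y,x,\mu_i$. Its *excess* is the number of scalar equations minus the number of scalar unknowns.

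(E1) has $n+1$ equations and $w-1$ unknowns. (E2) adds $w-1+w(J)$ equations and $n-1+w(J)-l$ unknowns. Counting the other blocks in the same way gives Diagram 3.

| Equations | (E1) | (E1), (E2) | adding (E3) | adding (E4) | adding (E5) |
|---|---|---|---|---|---|
| Excess | $n+2-w$ | $2+l$ | $+(w-d)$ | $+1$ | $+(n+1-j-l)$ |

Diagram 3

**Lemma 3** *(i) For every system and every $z$, the linear mapping $\Psi(\cdot,z)$ is surjective on $V$.*

*(ii) There is a meager Borel set $\mathcal E\subset\mathcal F_k^r$ such that, for every $f\in\mathcal F^r_k$, we have $f+p\notin\mathcal E$ for almost all $p\in V$. For $f\notin\mathcal E$, the equation $\Psi(f(s),z)=0$ has no solution $(s,z)$ if the excess is greater than $k$, and at most countably many if the excess is $k$.*

*Proof* (i) The vectors $(y,0)$ and $(x,-1)$ are linearly independent. So the left-hand sides of (E2) and (E3) can be prescribed through the values $g(t_i)$, $i\ge2$, and the derivatives $\partial g(t_i)$. Then (E1) can be prescribed through $g(t_1)$, and (E4) or (E5) through $c$.

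(ii) Let $\mathcal E$ consist of those $f$ for which some system of excess at least $k$ has a solution where the derivative with respect to $(s,z)$ is not surjective. The assertions on $f\notin\mathcal E$ follow from a dimension count and the inverse function theorem. Exhausting the range of $z$ by compact sets shows that $\mathcal E$ is an $F_\sigma$ set.

Fix $f$, extended as a $C^2$ family to a neighborhood of $S$, and fix a system of excess at least $k$. By (i), the zeros of $(s,z,p)\mapsto\Psi(f(s)+p,z)$ form a $C^1$ manifold of dimension at most $\dim V$. In these dimensions Sard's theorem applies to $C^1$ mappings [10]. So almost every $p$ is a regular value of the projection of this manifold to $V$. For such $p$, the derivative with respect to $(s,z)$ is surjective at every solution.

Thus $f+p\notin\mathcal E$ for almost all $p$. In particular, the $F_\sigma$ set $\mathcal E$ has empty interior and is meager. ∎

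**Theorem 3** *Let $T$ be a compact manifold with corners as above, let $2\le r\le\infty$, and let $X$ be one of $\Pi_4$, $\Pi_5$, $\Pi_6$ and $\Gamma$.*

*(i) If $k<\kappa(X)$, the families meeting $X$ form a meager subset of $\mathcal F^r_k$. Moreover, for every $f\in\mathcal F_k^r$, the family $f+p$ misses $X$ for almost all $p\in V$.*

*(ii) If $k\ge\kappa(X)$, all the families in some non-empty open subset of $\mathcal F^r_k$ meet $X$.*

*Proof* (i) For $X=\Pi_4$ we have $k=0$. By Theorem 1(i), $\Pi_4$ lies in the closed set defined by $0_n\in\operatorname{bd}\operatorname{conv}a(T)$. Adding almost any constant vector to $a$ avoids this set, and both assertions follow.

For the other classes, let $f\notin\mathcal E$ and suppose that $\pi=f(s)\in X$. Since $T$ has finitely many isolated points, Lemma 2 gives a circuit $I$ that meets $T'$, with $j=|I|\le n$. It also gives $y\ne0$ with $y'a\ge0$ and $c'y=0$.

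The function $y'a$ attains its minimum, zero, at every index of $I$. So does $\sigma_x$ for every feasible $x$. Hence (E1), (E2) and (E4) hold with $l=0$, and (E3) holds if $P$ is consistent. Multiply $y$ by a scalar so that some $y_\nu=1$, and replace $x$ with $x-x_\nu y$. The equations remain valid, and we may take $d=n$.

If $X=\Pi_6$, the system (E1), (E2), (E4) has excess $3>k$. This contradicts Lemma 3.

If $X$ is $\Pi_5$ or $\Gamma$, then $j\le n-1$ by Lemma 2(iii). We claim that

$$\kappa(\Pi_5)\le3+|w-n|,\qquad\kappa(\Gamma)\le3+\max\{n,w\}-j. \tag{4}$$

This is clear if $I\in\mathcal I$. Otherwise $w=j$, and the non-isolated index of $I$ is a vertex, so $T$ has an index with $m(t)=1$. Exchanging the two indices gives a set in $\mathcal I$ with $j$ elements and weight $j+1\le n$. This proves (4).

Let $X=\Gamma$ and take a dual feasible solution. The function $y'a$ vanishes on its support. By Lemma 2(ii), we can choose $J$ in this support so that $a(t_2),\dots,a(t_{j+l})$ are linearly independent and their span contains $c$. These vectors lie in $y^\perp$, so $j+l\le n$. The system (E1), (E2), (E5) is then solvable and has excess $3+n-j$. It remains solvable after adding (E3), with excess $3+w-j$. By (4), one of these numbers exceeds $k$, again contradicting Lemma 3.

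Let $X=\Pi_5$. If $w\ge n$, the system (E1)–(E4), with $l=0$, has excess $3+w-n>k$, which is impossible. So $w<n$, and by (4) the system (E1) has excess $n+2-w\ge k$. This system involves only the constraint part $g$ of $f$. By Lemma 3, $s$ lies in a countable set $S(g)$ determined by $g$. By Lemma 2(i), $c(s)\in\operatorname{bd}M(s)$, where $M(s):=\operatorname{cone}a(s,T)$.

Let $\mathcal B$ be the set of families outside $\mathcal E$ that meet $\Pi_5$. The boundary of a convex set is closed, nowhere dense and Lebesgue null. So, for fixed $g$, the cost functions $c$ with $(g,c)\in\mathcal B$ form a meager set. For fixed $g$ and $c$, the vectors $\bar c$ with $(g,c+\bar c)\in\mathcal B$ form a null set.

The set $\Pi_5$ is Borel, because the conditions "$c\in M$" and "some feasible $x$ has $c'x\le\beta$", $\beta\in\mathbb Z$, define $F_\sigma$ sets. Hence $\mathcal B$ is the projection of a Borel set, and is analytic. Analytic sets have the Baire property and are universally measurable. By the Kuratowski–Ulam theorem, a subset of a product of Polish spaces that has the Baire property and meager sections is meager (see [15] for these facts). Thus $\mathcal B$ is meager. By Fubini's theorem, $\{p\in V\mid f+p\in\mathcal B\}$ is null for every $f$. This proves (i).

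(ii) For $X=\Pi_4$, use the proof of Theorem 2(iii) with a smooth $u$. For the other classes we may assume $k=\kappa(X)$, since a family can be taken independent of additional parameters. We construct a triple solving a system of excess $\kappa(X)$, show that the solution persists in a suitable family, and check that nearby solutions belong to $X$.

*Auxiliary functions.* For finite $F\subset T$, choose a smooth $h_F\ge0$ that vanishes exactly on $F$ and equals $\|\xi\|^2+\eta_1+\dots+\eta_{m'}$ in a chart $(\xi,\eta)\in\mathbb R^{m(t)}\times\mathbb R^{m'}_+$ centered at each $t\in F$. It has the following property.

(H) *Let $h$ be sufficiently $C^2$-close to $h_F$. Suppose that $h$ and $\partial h$ vanish at one point sufficiently near each $t\in F$ and in the same stratum. Then $h>0$ at all other points.*

Indeed, on small coordinate boxes $h$ is strictly increasing in each $\eta_i$ and strictly convex on $\{\eta=0\}$. Outside these boxes it is positive.

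*The triple.* For $X=\Pi_5$ or $\Gamma$, take $I\in\mathcal I$ attaining the corresponding minimum in (3). Put $d:=\min\{n,w\}$, so that $d>j$. Let $l:=n-d$ for $\Pi_5$ and $l:=n-j$ for $\Gamma$, and let $J$ consist of any $l$ further indices. Among the $w-j$ partial derivatives at the indices of $I$, *mark* $d-j$.

Identify $\mathbb R^{n-1}$ with $e_n^\perp$, and choose a smooth $u:T\to\mathbb R^{n-1}$ such that:

- $u(t_i)=e_{i-1}$ for $2\le i\le j$, and $u(t_1)=-(e_1+\dots+e_{j-1})$;
- the marked derivatives of $u$ are $e_j,\dots,e_{d-1}$, and its other derivatives on $I$ are zero;
- the values of $u$ on $J$ are $e_{n-l},\dots,e_{n-1}$, in this order.

Define $\pi^0$ by

$$a:=(u,h_{I\cup J}),\qquad b:=-h_I,\qquad c:=e_j+\dots+e_{n-1}.$$

We use the system (E1)–(E4), with $y_n=1$ and $x\in\operatorname{span}\{e_1,\dots,e_{d-1}\}$. Its excess is $3+l+w-d=\kappa(X)$.

For $X=\Pi_6$, take $j=n$, $J=\emptyset$ and any $I$ with $m(t_1)\ge1$. Let $u$ have the values prescribed above on $I$, with $\partial u=0$ there. Put $a:=(u,h_I)$ and $c:=0$. Choose a smooth $b$ that vanishes on $I$ and has a non-zero partial derivative at $t_1$, and mark this derivative. We use the system (E1), (E2), (E4), with $y_n=1$. Its excess is 3.

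In all cases, the chosen indices together with $\lambda_i=1$, $y=e_n$ and, where applicable, $x=0$ form a solution $z^0$.

*Persistence of the solution.* We show that the derivative of $\Psi(\pi^0,\cdot)$ at $z^0$ is injective. Let $(\dot t,\dot\lambda,\dot y,\dot x)$ belong to its kernel, with $\dot y\in\mathbb R^{n-1}$. From (E1) and (E2) we obtain

$$
\sum_{i=2}^j\dot\lambda_iu(t_i)+\sum_{i=1}^j\partial u(t_i)\,\dot t_i=0, \tag{5}
$$

$$
u(t_i)'\dot y=0\ \ (2\le i\le j+l),\qquad \partial u(t_i)'\dot y+2\dot t_i=0\ \ (1\le i\le j+l). \tag{6}
$$

Multiplying (5) by $\dot y$ and using (6) gives $\sum_{i\le j}\|\dot t_i\|^2=0$. Then (5) gives $\dot\lambda=0$. By (6), $\dot y$ is orthogonal to the values of $u$ on $I\cup J$ and to its derivatives on $I$. These span $\mathbb R^{n-1}$, so $\dot y=0$, and all the $\dot t_i$ vanish. Finally, when (E3) is present, it makes $\dot x$ orthogonal to $e_1,\dots,e_{d-1}$. So $\dot x=0$.

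The image of this derivative therefore has codimension $k$. By Lemma 3(i), there are $p_1,\dots,p_k\in V$ such that the vectors $\Psi(p_i,z^0)$ span a complement of it. Put $f^0(s):=\pi^0+\sum_is_ip_i$. The mapping $(s,z)\mapsto\Psi(f^0(s),z)$ has an invertible derivative at its zero $(0,z^0)$, and such a zero survives small $C^1$ perturbations.

Hence every $f$ close to $f^0$ in $\mathcal F^r_k$ has a member $\pi$ that is $C^2$-close to $\pi^0$ and has a solution $z$ close to $z^0$. From now on $a,b,c,I,J,x,y$ refer to this $\pi$ and this $z$.

*The state of $\pi$.* By (H), $y'a$ is non-negative and vanishes exactly on $I\cup J$. Since $c'y=0$, every dual feasible solution is supported in $I\cup J$. When (E3) is present, (H) also gives $\sigma_x\ge0$, so $P$ is consistent. Since the coefficients in (E1) are positive, every feasible point $\hat x$ satisfies

$$\sigma_{\hat x}=0\quad\text{and}\quad\partial\sigma_{\hat x}=0\quad\text{on } I. \tag{7}$$

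Let $X=\Pi_5$. The vectors $a(t_2),\dots,a(t_j)$, the marked derivatives of $a$ and the values of $a$ on $J$ lie in $y^\perp$ and are close to $e_1,\dots,e_{n-1}$. They form a basis of $y^\perp$. In this basis, the coordinates of $c$ on the marked derivatives and on $J$ are close to 1.

There is at least one marked derivative, so $c\notin\operatorname{span}a(I\cup J)$ and $D$ is inconsistent. By (7), $c'\hat x$ equals a constant plus a non-negative combination of the slacks $\sigma_{\hat x}(t)$, $t\in J$. So $P$ is bounded, and $\pi\in\Pi_5$.

Let $X=\Gamma$ or $\Pi_6$, so that $j+l=n$. Now $a(t_2),\dots,a(t_n)$ form a basis of $y^\perp$, in which $c$ has positive coordinates $\mu_t$ for $t\in J$. Adding a large multiple of the relation (E1) to this expansion gives a dual feasible solution. Any two dual feasible solutions differ by a multiple of that relation, so they have the same value. Thus $D$ is bounded, and by (7),

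$$c'\hat x-v^D=\sum_{t\in J}\mu_t\sigma_{\hat x}(t)\quad\text{for every feasible }\hat x. \tag{8}$$

Consider the vectors $g(t_2),\dots,g(t_n)$ together with the first marked derivative of $g$. They are linearly independent at $\pi^0$: for $\Gamma$ because $h_I(t_{j+1})>0$, and for $\Pi_6$ by the choice of $b$. So at $\pi$ they form a basis of $y^\perp\times\mathbb R$. Expand $(0_n,1)$ in this basis and multiply by $(\hat x,-1)$. By (7), there are constants $\gamma_t$ such that

$$-1=\sum_{t\in J}\gamma_t\sigma_{\hat x}(t)\quad\text{for every feasible }\hat x. \tag{9}$$

For $X=\Pi_6$ the sum is empty. So no feasible point exists, and $\pi\in\Pi_6$.

For $X=\Gamma$, equation (9) bounds $\max_{t\in J}\sigma_{\hat x}(t)$ away from zero on the feasible set. Then (8) gives $v^P>v^D$, and $\pi\in\Gamma$. ∎

It remains to evaluate (3) in the cases displayed in Diagram 2.

**Corollary 1** *For $C^r$ data with $2\le r\le\infty$, the thresholds of $\Pi_5$ and $\Gamma$ are, respectively:*

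*(i) $3$ and $\max\{4,2+\lceil n/2\rceil\}$, if $T=[0,1]$;*

*(ii) $3+\min_{j\ge1}|n-j(m+1)|$ and $3+\max\{m,\lceil mn/(m+1)\rceil\}$, if $T$ is a compact manifold of dimension $m\ge1$ without boundary.*

*Proof* (i) A set in $\mathcal I$ has $i\ge1$ interior points and $e\le2$ endpoints, so $w(I)=2i+e$. Hence

$$\max\{n,w(I)\}-|I|=\max\{n-i-e,\,i\}\ge\max\{1,\lceil n/2\rceil-1\}.$$

Equality holds for $i=\max\{1,\lceil n/2\rceil-1\}$ and $e=n-2i$. This choice also has $w(I)=n$.

(ii) Here $w(I)=j(m+1)$ with $1\le j\le n-1$. The upper bound on $j$ does not affect the minimum of $|n-j(m+1)|$. Moreover,

$$\max\{n,w(I)\}-j=\max\{n-j,\,jm\}\ge\max\{m,\,mn/(m+1)\}.$$

The least integer allowed by this bound is attained at $j=\max\{1,\lfloor n/(m+1)\rfloor\}$. ∎

**Example 1** Let $T$ be a circle. For $C^r$ data with $r\ge2$, a bounded primal problem with inconsistent dual first persists with three parameters if $n$ is even, and with four if $n$ is odd. A finite duality gap first persists with $3+\lceil n/2\rceil$ parameters. By Theorem 2(ii), an arbitrarily small uniform perturbation of any such family removes both phenomena from all its members, and from all members of every sufficiently close family.
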